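# When Does Online Optimization Need to Identify Its Internal Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIMBO algorithm tracks the minimizer of a time-varying quadratic by computing its gains from an internal model identified online. We ask whether gains fixed in advance could do the same, given arbitrary time variation, unlimited memory and no stability requirement. For bounded signals, we prove that such gains exist if and only if the candidate frequencies have zero Lebesgue measure or the candidate Hessian eigenvalues have zero logarithmic capacity. Thus a single linear recursion, with one gradient per step, tracks every finite sum of sinusoids for every admissible Hessian with rational entries. None does so for all real Hessians, however narrow the ranges of frequencies and eigenvalues. In the latter case we determine the optimal residual error within a factor of six.

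**Keywords:** online optimization, internal model principle, system identification, sensitivity integral, logarithmic capacity

## 1. Introduction

An online optimizer commits to a decision $x_k$ before it sees the gradient of the current cost $f_k$. Methods that ignore how the costs evolve, such as online gradient descent, generally lag behind the minimizer $x_k^*$. Methods that contain a model of this evolution can remove the lag (Bastianello et al., 2024; Van Scoy and Bianchin, 2026).

When the model is unknown, the usual response is to estimate it. This is the approach of adaptive regulation (Bodson and Douglas, 1997; Marino and Santosuosso, 2011) and, in optimization, of Tripathi et al. (2025) and van Weerelt et al. (2025). The algorithm of the last paper, SIMBO, forms each decision as a linear combination of past gradients. Its only nonlinearity is that the coefficients come from a least-squares fit to its own iterates. This suggests a question: *do the coefficients have to depend on the data at all?*

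The results we know of do not decide this. The internal model principle (Francis and Wonham, 1976; Bianchin and Van Scoy, 2024) concerns time-invariant algorithms, as do the tracking rate bounds of Wu et al. (2025) and Van Scoy and Bianchin (2025). Wu et al. (2024) treat periodic gains, but for static costs. The time-varying Bode integral of Iglesias (2001) requires a stable loop. On the positive side, periodic gains can stabilize finite families of plants (Khargonekar et al., 1985), and fixed filters can predict sufficiently oversampled signals (Brown, 1972). Here, however, the signal is seen only through an unknown Hessian, and every query is also a decision.

Our contributions are the following.

- We characterize the sets of frequencies and eigenvalues for which exact tracking needs no identification (Theorem 1).
- We prove a finite-horizon sensitivity integral for arbitrary time-varying gains, with no stability assumption (Proposition 1). It also shows that identification cannot stop at a finite-precision model (Corollary 1).
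- We determine the error that remains without identification, up to an absolute constant (Theorem 2).

## 2. Problem Formulation

As in van Weerelt et al. (2025), let
$$f_k(x)=\tfrac12x^\top Ax+x^\top b_k,\qquad x_k^*=-A^{-1}b_k,$$
where $A$ is symmetric with eigenvalues in $[\mu,L]$ and $0<\mu<L$. Put
$$\kappa=L/\mu,\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Prior knowledge is described by two sets. The nonempty set $\Lambda\subseteq[\mu,L]$ is a countable union of compact sets. The set $E$ is a measurable subset of the unit circle $\mathbb T$ that is *symmetric*, meaning invariant under conjugation.

**Assumption 1 (the class $\mathcal P(\Lambda,E)$).** The eigenvalues of $A$ lie in $\Lambda$. The sequence $b_k$ is bounded and has a rational $\mathcal Z$-transform whose poles on $\mathbb T$ lie in $E$.

Thus $b_k$ is a finite sum of sinusoids plus an exponentially decaying term. The dimension and the model order are arbitrary.

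**Definition 1.** A *schedule* with budget $q$ evaluates $\nabla f_k$ at $q$ successive points at time $k$, the first being the decision $x_k$. Each point is a linear combination of all earlier gradients, with real coefficients fixed in advance. The schedule *tracks* a problem if $\|x_k-x_k^*\|\to0$.

By diagonalization and superposition, it suffices to study scalar problems $A=\lambda$ with complex inputs. For the input $b_k=z^k$, $z\in\mathbb T$, define
$$s_k(\lambda,z)=\lambda x_k+z^k.$$
This is a polynomial in $(\lambda,z)$, and $|s_k|=|x_k-x_k^*|/|x_k^*|$.

We write $m$ for normalized arc length and $|E|=m(E)$. We write $\operatorname{cap}\Lambda=0$ if every compact subset of $\Lambda$ has zero logarithmic capacity. Countable sets have this property, while intervals and middle-thirds Cantor sets do not. Polynomials in $w$ act on sequences through the delay $(wu)_k=u_{k-1}$, and $\|\cdot\|_1$ is the sum of the moduli of their coefficients.

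We use three classical facts (Ransford, 1995, Chapters 3, 5 and 6).

**(F1) Frostman.** A compact set of positive capacity carries a probability measure $\nu$ with $\sup_{t\in\mathbb C}\int\log^+(1/|\lambda-t|)\,d\nu(\lambda)<\infty$.

**(F2) Fekete–Szegő.** If $\Lambda_0\subset[\mu,L]$ is compact with zero capacity, there are monic polynomials $p_N$ of degree $N$ with $\max_{\Lambda_0}|p_N|^{1/N}\to0$. Their zeros can be taken in $[\mu,L]$, since projecting them there does not increase $|p_N|$ on $\Lambda_0$.

**(F3) Bernstein–Walsh.** Let $I'\ne\mathbb T$ be a nondegenerate closed arc and $U\supset I'$ an open set. There are $C>1$ and $\vartheta<1$ such that every bounded analytic $f$ on $U$ is approximated on $I'$, within $C\vartheta^d\sup_U|f|$, by a polynomial of degree at most $d$. Every polynomial $\Pi$ of degree at most $d$ satisfies $\|\Pi\|_1\le C^d\max_{I'}|\Pi|$.

## 3. Proposed Algorithms

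We construct two schedules, both with $q=1$.

### 3.1 A parametrization of the gains

We use the conformal map of the gain margin problem (Tannenbaum, 1980; see also Wu et al., 2024). With $c=1/(\mu(1+\sigma)^2)$, the relation
$$1/\lambda=c\,|1+\sigma e^{i\phi}|^2,\qquad\phi\in[0,\pi],\tag{1}$$
parametrizes $[\mu,L]$. Let $\chi(F)=c(\sigma F+\sigma F^{-1}-1-\sigma^2)$. Then $\chi(\sigma)=0$ and
$$1+\lambda\chi(F)=\frac{\sigma\,(1+e^{i\phi}F)(1+e^{-i\phi}F)}{F\,|1+\sigma e^{i\phi}|^2}.\tag{2}$$

### 3.2 A schedule for frequency sets of measure zero

Let $|E|=0$. Following an idea of Fatou (1906), we first find real polynomials $F_j$, $j\ge0$, with
$$F_j(0)=\sigma,\qquad\max_{\mathbb T}|F_j|\le\sigma^{1/4},\qquad F_j\to0\text{ pointwise on }E.\tag{3}$$

Put $\eta=\frac12\log(1/\sigma)$. Take a sequence of symmetric open sets containing $E$ whose measures sum to at most $\eta$. The sum of their indicators is infinite on $E$, and is an increasing limit of nonnegative symmetric continuous functions. Approximate these within distance one by Fejér means, and add nonnegative constants. This gives symmetric trigonometric polynomials $v_j\ge0$ of mean $\eta$ with $v_j\to\infty$ on $E$.

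Each $v_j$ is the real part on $\mathbb T$ of a real polynomial $\tilde v_j$ with $\tilde v_j(0)=\eta$. Sufficiently long Taylor truncations of $\sqrt\sigma\,e^{-\tilde v_j}$ satisfy (3).

We now blend these filters slowly. Choose nondecreasing integers $d_j\ge\max(1,\deg F_j)$. Let $\tau_k$ start at $0$ and move from $j$ to $j+1$ in $M_j=2^jd_{j+2}^4$ equal steps. Let $\psi(t)=\cos(\pi t/2)$ on $[-1,1]$ and $\psi=0$ elsewhere. On sequences indexed by $k\ge0$, define
$$\Psi_j=\operatorname{diag}_k\big(\psi(\tau_k-j)\big),\qquad\mathbf F=\sum_{j\ge0}\Psi_jF_j(w)\Psi_j.$$
Since $\sum_j\Psi_j^2=I$, the matrix $\mathbf F$ is lower triangular with diagonal $\sigma$. It has a triangular inverse, and $\chi(\mathbf F)$ is strictly lower triangular. The first schedule is
$$x=-\chi(\mathbf F)\,g,\qquad g_k=\nabla f_k(x_k).\tag{4}$$

### 3.3 A schedule for eigenvalue sets of capacity zero

For small $\epsilon>0$, consider the recursion $x_k=-\nabla f_{k-1}(x_{k-1})/\epsilon$. For $b_k=z^k$ it has the solution $-z^k/(\lambda+\epsilon z)$, which is within $O(\epsilon)$ of $x_k^*$ at every frequency. It also has the unstable mode $(-\lambda/\epsilon)^k$.

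We run this recursion in blocks, and restart each block so close to the good solution that the instability has no time to appear. The next lemma supplies the restart. It gives a predictor that reproduces sinusoids and nearly ignores the unstable modes of earlier blocks.

**Lemma 1.** Let $\Lambda_0\subset[\mu,L]$ be compact with zero capacity, let $E_0\subsetneq\mathbb T$ be compact and symmetric, and let $\Gamma>1$. There are integers $K$ and $B_*$ such that, for every integer $B\ge B_*$ and every $\epsilon\in(0,\mu/2]$, some real polynomial $a$ with $a(0)=0$ and $\deg a\le KB$ has the following properties.

(a) $|1-a(w)|\le\Gamma^{-B}$ on $E_0$.

(b) Let $\lambda\in\Lambda_0$ and $|u_k|\le1$ for $-KB\le k<0$. Suppose that $|\epsilon u_k+\lambda u_{k-1}|\le e^{-B^2}$ whenever $-KB<k<0$ and $\operatorname{dist}(k,B\mathbb Z)>\sqrt B$. Then $|(au)_0|\le\Gamma^{-B}$.

*Proof.* Choose closed arcs $I\supset E_0$ and $I'\ne\mathbb T$, and $\theta\in(0,1/5)$, such that all rotations by angles in $[0,10\pi\theta]$ map $I$ into $I'$. Let $U$ be the annulus $3/4<|w|<2$, slit along a ray that misses $I'$. Fix a branch of $w^{1/2}$ on $U$.

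Throughout, $B$ is large and implied constants are independent of $B$, $\epsilon$ and $\lambda$. By (F3), an analytic function bounded by $e^{O(B)}$ on $U$ can be approximated on $I'$ within $e^{-c'B}$, for any fixed $c'$, by a polynomial of degree $O(B)$ and norm $e^{O(B)}$.

*A filter for the unstable mode.* Put $N=\lfloor\theta B\rfloor$, and let $\lambda_1,\dots,\lambda_N$ be the zeros of $p_N$ from (F2). Define
$$P(w)=\prod_{r=1}^N(\epsilon+\lambda_rw).$$
Then $\|P\|_1\le e^{O(B)}$. Each factor has modulus at least $\mu/4$ on $U$, so $|1/P|\le e^{O(B)}$ there. Writing each factor as $(\lambda_r-\lambda)w+(\epsilon+\lambda w)$ gives
$$P(w)=(-w)^Np_N(\lambda)+P_\lambda(w)(\epsilon+\lambda w),\tag{5}$$
where $\deg P_\lambda<N$ and $\|P_\lambda\|_1\le e^{O(B)}$.

*A window for the block boundaries.* As in recurrent nonuniform sampling (Yen, 1956), we use a trigonometric polynomial that vanishes at the unusable times:
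$$W(t)=\prod_{|r|\le2N}\big(e^{2\pi it/B}-e^{2\pi ir/B}\big)=\sum_{r=0}^{4N+1}W_re^{2\pi irt/B}.$$
We have $\sum_r|W_r|\le2^B$. At half-integers $t$, the corresponding product over all residues modulo $B$ has modulus $2$, and each factor has modulus at most $2$. Hence $|W(t)|\ge2^{-B}$ at half-integers.

*The predictor.* Approximate $w^{-1/2}/P(w)$ on $I'$ by a polynomial $\sum_jc_jw^j$ as above. The function
$$f(w)=\sum_j\frac{c_j\,w^{j+1/2}}{W(j+1/2)}$$
is bounded by $e^{O(B)}$ on $U$. Approximate it in turn by $\Pi(w)=\sum_j\Pi_jw^j$, and set $Q(w)=\sum_j\Pi_jW(j)w^j$.

For $w\in I$, the points $we^{2\pi ir/B}$ with $0\le r\le4N+1$ lie in $I'$, and
$$Q(w)=\sum_rW_r\,\Pi(we^{2\pi ir/B}),\qquad\sum_rW_r\,f(we^{2\pi ir/B})=\sum_jc_jw^{j+1/2}.$$
If both approximation errors are at most $e^{-c'B}$, it follows that
$$|1-PQ|\le\|P\|_1(1+2^B)e^{-c'B}\quad\text{on }I.$$
A large fixed $c'$ gives (a) for $a=PQ$. Since $P$ is real and $E_0$ is symmetric, (a) survives replacing the coefficients $Q_j$ by their real parts.

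Note that $\|Q\|_1\le e^{O(B)}$, and that $Q_j=0$ when $\operatorname{dist}(j,B\mathbb Z)\le2N$. In particular $a(0)=0$. Since $\deg a=O(B)$, we can fix $K$ with $\deg a\le KB$.

For (b), write $(au)_0=\sum_jQ_j(Pu)_{-j}$. If $Q_j\ne0$, every $k\in(-j-N,-j]$ lies in $(-KB,0)$ and has distance greater than $N\ge\sqrt B$ from $B\mathbb Z$. By (5),
$$|(au)_0|\le e^{O(B)}\Big(\max_{\Lambda_0}|p_N|+e^{-B^2}\Big).$$
By (F2) and $N\sim\theta B$, this decays faster than every exponential in $B$. $\square$

**Choice of parameters.** Suppose $\operatorname{cap}\Lambda=0$, and write $\Lambda$ as an increasing union of compact sets $\Lambda_j$, $j\ge1$. The sets
$$E_j=\{1\}\cup\{e^{i\omega}:1/j\le|\omega|\le\pi\}$$
increase to all of $\mathbb T$. Let $K_j$ be given by Lemma 1 for $\Lambda_j$, $E_j$ and $\Gamma_j=4j\kappa$.

Divide time into blocks $l=0,1,\dots$, with lengths $B_l=\lceil\log\log(l+3)\rceil$ and starting times $t_l$. For fixed $j$ and large $l$, the preceding $2K_j$ blocks have length $B_l$ or $B_l-1$. Hence the following hold for fixed $j$ and all large $l$:

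- Lemma 1 applies with $B=B_l$, and $\max(j,2K_j)\le\sqrt l$.
- The interval $[t_l-K_jB_l,t_l)$ lies within the preceding $2K_j$ blocks.
- Every block start in that interval is within $\sqrt{B_l}$ of $t_l+B_l\mathbb Z$.

Let $j(l)$ increase to infinity so slowly that these statements hold with $j=j(l)$ for all large $l$. Put
$$\epsilon_0=\frac\mu2,\qquad\epsilon_l=\max\Big\{\frac{\mu}{2j(l)},\ \epsilon_{l-1}-\frac1l\Big\}.$$
Then $\epsilon_l\downarrow0$, because the harmonic series diverges.

Let $a_l$ be the polynomial of Lemma 1 for $j(l)$, $B_l$ and $\epsilon_l$. Use $a_l=0$ in the finitely many initial blocks where the statements above fail. The second schedule is
$$x_{t_l}=(a_lx)_{t_l},\qquad x_k=-\frac{\nabla f_{k-1}(x_{k-1})}{\epsilon_l}\quad(t_l<k<t_{l+1}).\tag{6}$$
Like SIMBO, it applies an autoregression to its own iterates. Here the coefficients are never fitted.

## 4. Convergence Analysis

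**Theorem 1.** The following are equivalent.

1. Some schedule with $q=1$ tracks every problem in $\mathcal P(\Lambda,E)$.
2. Some schedule with a finite budget $q$ does so.
3. $|E|=0$ or $\operatorname{cap}\Lambda=0$.

Taking for $\Lambda$ the algebraic numbers in $[\mu,L]$, and $E=\mathbb T$, gives the claim about rational Hessians in the abstract.

Clearly 1 implies 2. Sections 4.1 and 4.2 show that 3 implies 1, and Section 4.3 shows that 2 implies 3.

### 4.1 Convergence of the first schedule

By (3) and Cauchy–Schwarz, $\|\mathbf F\|_{\ell_2\to\ell_2}\le\sigma^{1/4}<1$. Neumann series then show that $\mathbf G=(I+e^{i\phi}\mathbf F)(I+e^{-i\phi}\mathbf F)$ has a bounded lower triangular inverse on $\ell_2$. By (2) and (4),
$$\lambda(x-x^*)=g=|1+\sigma e^{i\phi}|^2\,\mathbf G^{-1}\mathbf Fb.$$
Exponentially decaying inputs therefore give errors in $\ell_2$.

Fix $z\in E$. For a bounded Lipschitz function $h$ on $[0,\infty)$, let $[h]$ be the sequence $h(\tau_k)z^k$. The function
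$$\Phi(t)=\sum_j\psi(t-j)^2F_j(1/z)$$
is Lipschitz, is bounded by $\sigma^{1/4}$, and tends to zero. We claim that
$$\mathbf F[h]-[\Phi h]\in\ell_2.\tag{7}$$

For $\tau_k\in[j,j+1)$ with $j\ge1$, only $F_j$ and $F_{j+1}$ contribute to entry $k$. Their coefficients have modulus at most one, and $k\ge M_{j-1}\ge d_{j+1}$. The entry is therefore $O\big(d_{j+1}(\tau_k-\tau_{k-d_{j+1}})\big)$.

The increment of $\tau$ is at most $d_{j+1}/M_{j-1}$ for the first $d_{j+1}$ such $k$, and equals $d_{j+1}/M_j$ for the rest. So the squares of these entries sum to
$$O\big(d_{j+1}^4\,(d_{j+1}M_{j-1}^{-2}+M_j^{-1})\big)=O(2^{-j}),$$
which proves (7).

Take $h=\Phi/((1+e^{i\phi}\Phi)(1+e^{-i\phi}\Phi))$, which is bounded and Lipschitz. Repeated use of (7) gives $\mathbf F[1]-\mathbf G[h]\in\ell_2$, and hence $\mathbf G^{-1}\mathbf F[1]-[h]\in\ell_2$. Since $h(\tau_k)\to0$, we obtain $s_k(\lambda,z)\to0$. $\square$

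### 4.2 Convergence of the second schedule

By superposition it suffices to treat $\lambda\in\Lambda$ and $b_k=z^k+\delta_k$, where $z\in\mathbb T$ and $\delta_k$ decays exponentially. For large $l$ we have $\lambda\in\Lambda_{j(l)}$ and $z\in E_{j(l)}$. Fix such an $l$, abbreviate $j=j(l)$, and put
$$X_l=1+\max_{k<t_l}|x_k|,\qquad u_k=x_k+\frac{z^k}{\lambda+\epsilon_lz}.$$
If $k$ lies in block $l'$ and is not its start, (6) gives
$$\epsilon_lu_k+\lambda u_{k-1}=(\epsilon_l-\epsilon_{l'})x_k-\delta_{k-1}.\tag{8}$$

On $[t_l-K_jB_l,t_l)$ we have $k\ge l'\ge l-\sqrt l$. There the right side of (8) is $O(l^{-1/2})X_l$, which is eventually at most $e^{-B_l^2}X_l$. Also $|u_k|\le(1+2/\mu)X_l$. After shifting time and rescaling $u$, Lemma 1 yields
$$u_{t_l}=(a_lu)_{t_l}+\frac{(1-a_l(1/z))\,z^{t_l}}{\lambda+\epsilon_lz}=O\big(\Gamma_j^{-B_l}\big)X_l.$$

Inside block $l$, we iterate (8) with $l'=l$. Since $1\le L/\epsilon_l\le\Gamma_j/2$,
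$$|u_k|\le(\Gamma_j/2)^{B_l}\Big(|u_{t_l}|+L^{-1}\sum_{r\ge t_l}|\delta_r|\Big)=o(1)\,X_l.$$
For the second term we used $\Gamma_j\le4\kappa\sqrt l$, $B_l=O(\log\log l)$ and $t_l\ge l$.

Consequently $X_{l+1}\le\max\{X_l,\ 1+2/\mu+X_l/2\}$ for large $l$. Thus $X_l$ is bounded, and the maximum of $|u_k|$ over block $l$ tends to zero. On that block,
$$|x_k-x_k^*|\le|u_k|+2\epsilon_l/\mu^2+|\delta_k|/\mu\longrightarrow0.\qquad\square$$

### 4.3 Necessity of identification

Define the root mean square error
$$R_T(\lambda,z)=\Big(\frac1T\sum_{k<T}|s_k(\lambda,z)|^2\Big)^{1/2}.$$
It is continuous, and it is positive because $s_0=1$. For static problems, potential theory is classically applied to a single residual polynomial (Driscoll et al., 1998). We apply it to a determinant that couples many frequencies.

**Proposition 1 (sensitivity integral).** Let $\nu$ be a probability measure on $[\mu,L]$, and let $\gamma\ge0$ satisfy
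$$\int\log|1-t\lambda|\,d\nu(\lambda)\ge-\gamma\qquad\text{for all }t\in\mathbb C.\tag{9}$$
For every schedule with budget $q$, every $T\ge1$ and every measurable $E'\subseteq\mathbb T$,
$$\int_{E'}\!\int\log R_T\,d\nu\,dm\ \ge\ -\gamma\,(q-|E'|).\tag{10}$$

*Proof.* Stack the first $qT$ query points in $y$ and their gradients in $g$. Then $y=-Hg$ with $H$ strictly lower triangular, and $g=\lambda y+Jb$, where $J$ repeats each $b_k$ exactly $q$ times. Let $C$ select the first gradient of each step, so that $CJ=I$. For $b=(z^k)_{k<T}$,
$$(s_k)_{k<T}=C(I+\lambda H)^{-1}Jb.$$

Fix $\zeta\in\mathbb T$. Let $Z=\{z\in E':z^T=\zeta\}$ and $d=\#Z$. The vectors $T^{-1/2}(z^k)_{k<T}$, $z\in Z$, are orthonormal. Let $V$ have them as columns. Since $\det(I+\lambda H)=1$,
$$D(\lambda):=\det\big(V^*C(I+\lambda H)^{-1}JV\big)=(-1)^d\det\begin{pmatrix}I+\lambda H&JV\\V^*C&0\end{pmatrix}.$$
Every nonzero term in the expansion of the last determinant uses exactly $qT-d$ entries of its upper left block. Also $D(0)=1$. Hence $D$ is a product of at most $qT-d$ factors of the form $1-t\lambda$.

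Hadamard's inequality gives $|D(\lambda)|\le\prod_{z\in Z}R_T(\lambda,z)$. With (9), this yields
$$\sum_{z\in Z}\int\log R_T(\lambda,z)\,d\nu(\lambda)\ge-\gamma(qT-d),$$
which also holds when $d=0$. Now integrate over $\zeta$, using $\int\sum_{z^T=\zeta}h(z)\,dm(\zeta)=T\int h\,dm$. $\square$

*Proof that 2 implies 3.* Suppose that $|E|>0$, that $\Lambda$ contains a compact set of positive capacity, and that $s_k\to0$ pointwise on $\Lambda\times E$. Let $\nu_0$ be the measure on that compact set given by (F1). Choose a nonempty compact $E_0\subseteq E$ whose nonempty relatively open subsets all have positive measure. The support of $m$ restricted to a compact subset of $E$ of positive measure will do.

The closed sets $\{\sup_k|s_k|\le M\}$, $M\in\mathbb N$, cover $\operatorname{supp}\nu_0\times E_0$. By Baire's theorem, one of them contains a nonempty relatively open rectangle $\Lambda'\times E'$. Both $\nu_0(\Lambda')$ and $|E'|$ are positive.

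The normalized restriction $\nu$ of $\nu_0$ to $\Lambda'$ satisfies (9) for some finite $\gamma$. Indeed, the integrand is at least $-\log2$ when $|t|\le1/(2L)$. Otherwise it is at least $-\log(2L)-\log^+(1/|\lambda-1/t|)$, and (F1) applies.

By (10) and Jensen's inequality,
$$\frac1{|E'|}\int_{E'}\!\int R_T\,d\nu\,dm\ge e^{-\gamma(q/|E'|-1)}\qquad\text{for all }T.$$
But $R_T\le M$ and $R_T\to0$ on the rectangle, which contradicts dominated convergence. This completes the proof of Theorem 1. $\square$

The obstruction already occurs for scalar problems with one sinusoid, and identification removes it. Given a bound on the model order, finitely many gradients at $x=0$ determine the poles by Prony's method. Schedule (4) then applies to that finite set. The next result shows that a rounded model would not be enough.

**Corollary 1.** Let $|E|>0$, and index the problems $A=\lambda$, $b_k=\operatorname{Re}(\alpha z^k)$ by $(\lambda,z,\alpha)\in[\mu,L]\times E\times\mathbb C$. This set is not a countable union of relatively closed sets on each of which a single schedule tracks.

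*Proof.* Otherwise, restrict $z$ to the set $E_0$ above. By Baire's theorem, one schedule tracks on the product of an interval $\Lambda'$, a set $E'$ of positive measure and a disc. Real linearity in $\alpha$ gives $s_k\to0$ on $\Lambda'\times E'$. The preceding proof excludes this. $\square$

For example, suppose that an algorithm runs gradient descent, makes finitely many threshold tests on continuous functions of the data, and then commits to a schedule determined by the outcomes. The number of tests may depend on the problem. There are countably many outcome sequences, and each occurs on a countable union of closed sets. The algorithm therefore fails on some problem.

**Remark 1.** The function $z^{-k}s_k$ is a polynomial in $1/z$ with constant term one, so $\int\log|s_k|\,dm\ge0$. This is Bode's classical argument. It forbids tracking a set of positive measure when $\sup_{k,z}|s_k|<\infty$. Every schedule that does what (6) does must therefore have unbounded noise gain. Without boundedness, Theorem 1 shows that no argument at a single $\lambda$, or at countably many, can prove impossibility.

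### 4.4 The error without identification

For compact symmetric $E$, define the worst-case residual error of a schedule by
$$\mathcal E=\limsup_{k\to\infty}\ \max_{\lambda\in[\mu,L],\,z\in E}|s_k(\lambda,z)|.$$

**Theorem 2.** Let $\beta=|E|>0$. Every schedule with budget $q$ has $\mathcal E\ge\sigma^{q/\beta-1}$. For $q=1$, some time-invariant schedule has $\mathcal E\le6\,\sigma^{1/\beta-1}$.

*Proof.* Let $\nu$ be the law of $\lambda$ in (1) when $\phi$ is uniform. Every $t\in\mathbb C$ equals $-\chi(F)$ for some $0<|F|\le1$. By (2) and Jensen's formula,
$$\int\log|1-t\lambda|\,d\nu=\log(\sigma/|F|)\ge\log\sigma.$$
Proposition 1 gives $\max_{[\mu,L]\times E}R_T\ge\sigma^{q/\beta-1}$ for every $T$. Letting $T\to\infty$ proves the lower bound.

For the upper bound, put $\rho=\sigma^{1/\beta}$. If $\rho>1/6$, the schedule $x_k=0$ suffices. Otherwise take $\rho'\in(\rho,1)$. Since $E$ is compact and $\beta\log(1/\rho')<\log(1/\sigma)$, there is a positive symmetric trigonometric polynomial $v$ of mean $\log(1/\sigma)$ with $v\ge\log(1/\rho')$ on $E$.

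Write $v=\operatorname{Re}\tilde v$ as in Section 3.2, and let $F=e^{-\tilde v}$. Then $F(0)=\sigma$, so $x=-\chi(F(w))g$ is a time-invariant schedule. As $|F|<1$ on the closed unit disc, (2) shows that $(1+\lambda\chi(F))^{-1}$ is analytic and bounded on a larger disc, uniformly in $\lambda$. Hence $z^{-k}s_k$ converges uniformly to its value at $w=1/z$, and
$$\mathcal E\le\frac{4\rho'}{\sigma(1-\rho')^2}.$$
Since $4/(1-\rho)^2\le5.76$, it remains to take $\rho'$ close to $\rho$. $\square$

## 5. Numerical Values

The table evaluates the lower bound $\sigma^{1/\beta-1}$ of Theorem 2. No simulation is involved.

| | $\beta=0.5$ | $\beta=0.1$ | $\beta=0.01$ |
|---|---|---|---|
| $\kappa=5$ | $0.38$ | $1.7\cdot10^{-4}$ | $4\cdot10^{-42}$ |
| $\kappa=10^2$ | $0.82$ | $0.16$ | $2.4\cdot10^{-9}$ |
| $\kappa=10^4$ | $0.98$ | $0.84$ | $0.14$ |

For large $\kappa$, fixed gains can be accurate only if the candidate frequencies occupy a fraction of the circle much smaller than $\kappa^{-1/2}$. The experiments of van Weerelt et al. (2025) use $\kappa=5$ and frequencies up to $2$ radians per sample. Over that band, every schedule with one gradient per step has worst-case relative error above $0.57$.

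## 6. Conclusions and Future Work

For bounded signals, data-dependent gains are necessary for exact tracking precisely when the candidate frequencies have positive measure and the candidate eigenvalues have positive capacity. This includes the setting of SIMBO, where only eigenvalue bounds are known.

The negative results extend to any larger class of costs or signals. The positive results do not cover ramps, and schedule (6) is an existence proof that is too slow and too sensitive to noise for practical use. We leave open the corresponding criterion for repeated poles on the unit circle, and whether a schedule can track almost every pair $(\lambda,z)$.
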